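\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Guaranteed Decrease in\\
Stochastic Variance Reduced Gradient Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine what it costs to guarantee that the objective decreases along the whole trajectory of a stochastic method. Consider an average of $n$ smooth convex functions with condition number $\kappa$. A method must halve an optimality gap $G$, and no point it visits may be worse than an earlier one by more than $\gamma G$, except with probability $\delta$. For $0\le\gamma\le1$ we prove that the optimal number of component gradients is
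\[
n+\min\Big\{b\kappa,\ \sqrt{nb\kappa/\gamma}\Big\},\qquad b=\min\{n,\log(1/\delta)\},
\]
up to factors logarithmic in $\kappa$ alone. For $\delta\le1/\kappa$ the bounds match up to a constant factor and an additive $O(n\log\kappa)$. The rates of gradient descent, Nesterov's method, SVRG and Katyusha are the four corners of this formula. In particular, sufficient decrease at every stochastic step can be guaranteed with high probability at nearly the cost of SVRG, without evaluating the objective, but it cannot be accelerated. The upper bounds come from a recursive gradient method in which momentum enters as a bounded linear tilt. The lower bound holds for all randomized methods, already in dimension one. We also determine the complexity for every $\gamma>1$, and our results cover composite and non-strongly convex problems.
\end{abstract}

\section{Introduction}
Variance reduction has changed the cost of minimizing an average of $n$ smooth convex functions. For condition number $\kappa$, gradient descent spends $O(n\kappa)$ component gradients per halving of the optimality gap, and Nesterov's method spends $O(n\sqrt\kappa)$~\cite{nesterov}. In expectation, SVRG~\cite{svrg}, SAGA~\cite{saga} and SARAH~\cite{sarah} need $O(n+\kappa)$, and Katyusha~\cite{katyusha} needs $O(n+\sqrt{n\kappa})$. The two accelerated rates are optimal for deterministic and randomized methods, respectively~\cite{ws}.

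Gradient descent offers something that the other guarantees omit: every point it visits is at least as good as all earlier ones. This matters when a run may be interrupted, or when a model has to be deployed in order to obtain its gradients. Shang et al.~\cite{shang} set out to bring this property to stochastic optimization. Their methods, SVRG-SD and SAGA-SD, rescale the iterate by a coefficient found from the full objective, and combine this with momentum. The rescaling satisfies a sufficient decrease condition. That condition does not cover the stochastic step or the momentum step, and the stated rates are not accelerated. Their work thus raises two questions. Can a variance reduced method be guaranteed to descend at every step? How much acceleration is compatible with such a guarantee?

\textbf{Challenges and Main Contributions}. A few components can turn the objective upward before any of them has been sampled. Momentum makes this worse, since it carries the iterate forward in the meantime. Checking the objective after each step would cost a pass over the data. We quantify these effects in terms of the permitted \emph{overshoot} $\gamma$ and the failure probability $\delta$, and answer both questions.
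\begin{itemize}
\item We show that a proximal form of SARAH satisfies the classical sufficient decrease condition at \emph{every} step with high probability. It uses no function values (Theorem~\ref{th:descent}).
\item We introduce a momentum scheme that tilts the objective by a linear term of bounded size. It attains the best possible tradeoff between overshoot and speed, and solves no proximal subproblem to high accuracy (Theorem~\ref{th:momentum}).
\item We prove the matching lower bound for all randomized methods (Theorem~\ref{th:wall}). Exact descent rules out acceleration. Exact descent with probability one also rules out any gain from variance reduction.
\item We complete the picture for large overshoot. The result is one formula for all $\gamma\in[0,\infty]$ and all small $\delta\ge0$ (Theorem~\ref{th:main}). The deterministic and randomized rates of~\cite{ws} are two of its extreme cases.
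\end{itemize}

\section{Preliminary and Related Work}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\log$ for the natural logarithm, and $c,C$ for positive absolute constants that may change between occurrences. Let $\prox^\psi_\eta(y)=\arg\min_x\{\psi(x)+\|x-y\|^2/(2\eta)\}$. The problem is
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}F(x)=f(x)+r(x),\qquad f=\frac1n\sum_{i=1}^nf_i,
\end{equation}
where $r:\R^d\to\R$ is a known convex function. A method is given a starting point $z_0$ and positive numbers $L,\mu,G$, with $\kappa=L/\mu\ge8$.

\begin{assumption}\label{as:smooth}
Each $f_i$ is convex and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{as:radius}
$F$ has a minimizer $x^*$ with value $F^*$, and $F(z_0)-F^*\le G$. Moreover, $\|x-x^*\|^2\le4G/\mu$ whenever $F(x)-F^*\le2G$.
\end{assumption}

The last condition holds if $F$ is $\mu$-strongly convex (SC). It also holds for a non-SC problem such as Lasso, with $\mu=4G/R^2$, where $R$ bounds the radius of the sublevel set. Both assumptions are in force throughout. We call $F(x)-F^*$ the \emph{gap} at $x$.

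A \emph{query} is a pair $(x,i)$, and its answer is $(f_i(x),\nabla f_i(x))$. Queries may be chosen adaptively and at random. All other computation is free. The \emph{trajectory} $z_0,z_1,\ldots,z_{\rm out}$ lists the starting point, the query points in order, and the output.

\begin{definition}\label{def:T}
Let $\gamma\in[0,\infty]$, $\delta\in[0,1/25]$ and $0<\epsilon\le G/2$. Then $T_\epsilon(\gamma,\delta)$ is the least $T$ for which some method makes at most $T$ queries and, on every instance in every dimension, satisfies
\begin{equation}\label{eq:goal}
F(z_{\rm out})-F^*\le\epsilon\qquad\text{and}\qquad F(z_t)\le F(z_s)+\gamma G\quad\text{for all }s\le t
\end{equation}
with probability at least $1-\delta$. We put $T(\gamma,\delta)=T_{G/2}(\gamma,\delta)$ and
\[
\ell=\log(1/\delta)\in(3,\infty],\qquad b=\min\{n,\ell\}.
\]
\end{definition}

Thus $\gamma=0$ asks for a descent method, and $\gamma=\infty$ is the usual oracle model.

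\subsection{Variance Reduction and Acceleration}
We use the recursive estimator of SARAH~\cite{sarah}, whose proximal form is studied in~\cite{proxsarah}. Nguyen et al.\ bound its mean squared error by telescoping the squared norms of the estimates~\cite[Lemma~3]{sarah}. The pathwise form of that argument for smooth problems is recorded in~\cite{note}. Our rule for ending a descent epoch is that of their variant SARAH+. High-probability analyses of variance reduced estimators appear in~\cite{luo,zhu}.

Catalyst~\cite{catalyst} accelerates a method through inexact proximal steps, at the cost of a logarithmic factor. RECAPP~\cite{recapp} removes this factor for guarantees in expectation. Updating the momentum with the gradient at the end of a subproblem follows Monteiro and Svaiter~\cite{ms}. Frictionless momentum with resets appears in~\cite{teel}.

\subsection{Sufficient Decrease and Lower Bounds}
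In deterministic optimization, a step $u\to u^+$ is commonly required to satisfy sufficient decrease and relative error conditions~\cite{abs}, such as
\begin{equation}\label{eq:SD}
F(u^+)\le F(u)-\frac{\|u^+-u\|^2}{2\eta},\qquad
\mathrm{dist}\big(0,\partial F(u^+)\big)\le\frac{2\|u^+-u\|}{\eta}.
\end{equation}
Monotone accelerated methods~\cite{mfista,lilin} enforce decrease on a subsequence of their points, by comparing full objective values. Definition~\ref{def:T} counts every evaluated point. Without this convention, any method could be made monotone by reporting only its best point after each pass. Testing decrease on the sampled component alone can prevent SVRG from converging~\cite{adasvrg}.

We know of no earlier lower bound for finite sums that accounts for the decrease of the objective. Ours uses the classical device of changing a function beyond the region already visited~\cite{ny}, and conceals the change in a random set of components. Section~\ref{sec:ext} also uses randomly rotated chains~\cite{ws} whose links belong to random components~\cite{ball,zhou}, and epochs that are verified before being accepted, as in~\cite{wu}.

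\section{SARAH with Sufficient Decrease}

\subsection{Our Sufficient Decrease Technique}
Let $\psi$ be convex and $\Psi=f+\psi$. Given $u_0$, $h_0\in\partial\Psi(u_0)$ and $v_0=\nabla f(u_0)$, consider
\begin{equation}\label{eq:rec}
\begin{aligned}
u_{k+1}&=\prox^\psi_\eta(u_k-\eta v_k),& d_k&=(u_k-u_{k+1})/\eta,\\
a_k&=\nabla f_{i_k}(u_{k+1})-\nabla f_{i_k}(u_k),\qquad& v_{k+1}&=v_k+a_k,\qquad h_{k+1}=d_k+a_k,
\end{aligned}
\end{equation}
where the indices $i_k$ are independent and uniform. Component $i_k$ is queried first at $u_k$ and then at $u_{k+1}$, so the trajectory never moves backward. The estimation error is $e_k=v_k-\nabla f(u_k)$.

\begin{property}\label{pr:path}
Let $\eta L\le1$, and let $\psi$ be $\nu$-strongly convex with $\nu\ge0$. On every sample path, $h_k-e_k\in\partial\Psi(u_k)$ and
\begin{gather}
(1+\eta\nu)\|d_k\|\le\|h_k\|,\qquad\|a_k\|\le\eta L\|d_k\|,\qquad
\|h_{k+1}\|^2+\frac{\|a_k\|^2}{\eta L}\le\|d_k\|^2,\label{eq:path}\\
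\Psi(u_{k+1})\le\Psi(u_k)-\eta\|d_k\|\big((1-\eta L/2)\|d_k\|-\|e_k\|\big).\label{eq:step}
\end{gather}
\end{property}

In particular, $\sum_k\|a_k\|^2\le\eta L\|h_0\|^2$ however long the recursion runs. One maximal inequality therefore controls all the errors, with no union bound over steps. Algorithm~\ref{alg:epoch} stops while these errors are still small relative to $d_k$.

An \emph{exact step} from $u_k$ is a step of~\eqref{eq:rec} with $v_k=\nabla f(u_k)$ and with $f$ in place of $f_{i_k}$. It returns the pair $(u_{k+1},h_{k+1})$, for which $h_{k+1}\in\partial\Psi(u_{k+1})$.

\begin{algorithm}[ht]
\caption{$\mathrm{Epoch}(x,g;\psi,\eta)$, where $g\in\partial\Psi(x)$}\label{alg:epoch}
\begin{algorithmic}[1]
\STATE Start~\eqref{eq:rec} from $u_0=x$, $h_0=g$, $v_0=\nabla f(x)$.
\STATE Stop at the first $k$ with $\|d_k\|\le\|g\|/4$, before querying $u_{k+1}$.
\STATE Return the result of an exact step from $u_k$.
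\end{algorithmic}
\end{algorithm}

All our methods are \emph{initialized} by one exact step from $z_0$ with $\psi=r$ and step size $1/L$. By Property~\ref{pr:path}, the resulting pair satisfies
\begin{equation}\label{eq:init}
F(x)\le F(z_0),\qquad g\in\partial F(x),\qquad\|g\|^2\le2LG.
\end{equation}
The method \emph{SARAH-SD} then repeats $(x,g)\leftarrow\mathrm{Epoch}(x,g;r,\eta)$ with
\begin{equation}\label{eq:eta}
\eta=\frac{c_0}{qL},\qquad c_0=10^{-6},
\end{equation}
where $q\ge1$ is a confidence parameter. We have not optimized the constants.

\subsection{Momentum Acceleration}
We keep a momentum vector $p$, and run $n$ steps of~\eqref{eq:rec} on the tilted objective $F-\ip p\cdot$. Each step is simply $u_{k+1}=\prox^r_\eta(u_k-\eta(v_k-p))$. The momentum is reset when it becomes too large. The threshold $\Gamma$ is given by
\begin{equation}\label{eq:Gamma}
\tau=n\eta,\qquad\tau\Gamma^2=\gamma G/128.
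\end{equation}

\begin{algorithm}[ht]
\caption{SARAH-SD with momentum}\label{alg:mom}
\begin{algorithmic}[1]
\STATE Initialize $(x,g)$ as in~\eqref{eq:init}.
\WHILE{queries remain}
\STATE While $\|g\|>\Gamma$, set $(x,g)\leftarrow\mathrm{Epoch}(x,g;r,\eta)$.
\STATE Start a \emph{run}: $x_0=x$, $g_0=g$, $p_0=0$, $s=0$.
\REPEAT
\STATE \emph{Tilted epoch}: take $n$ steps of~\eqref{eq:rec} with $\psi=r-\ip{p_s}\cdot$, $u_0=x_s$, $h_0=g_s-p_s$.
\STATE $x_{s+1}=u_n$, \ $g_{s+1}=h_n+p_s+\nabla f(u_n)-v_n$, \ $p_{s+1}=p_s-g_{s+1}/4$, \ $s\leftarrow s+1$.
\UNTIL{$K_s:=16\|p_s\|^2+\sum_{j=1}^s\|g_j\|^2>\Gamma^2$}
\STATE $(x,g)\leftarrow(x_s,g_s)$.
\ENDWHILE
\STATE Output the current point as soon as the query budget is spent.
\end{algorithmic}
\end{algorithm}

The reason for the tilt is as follows. The estimated subgradient of $F$ at $u_k$ is $w_k=h_k+p$, and
\[
\ip{w_k}p-\tfrac12\|w_k\|^2=\tfrac12\|p\|^2-\tfrac12\|h_k\|^2.
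\]
By~\eqref{eq:path}, this quantity is nondecreasing on every sample path. Hence the \emph{last} subgradient of an epoch bounds the change of $F$ over the whole epoch, just as it would for a proximal step of size $\tau$.

\section{Complexity Analysis}
In this section, we state the main result and the bounds behind it. The proofs are in the Supplementary Materials.

\subsection{The Price of Guaranteed Decrease}
With the convention $1/0=\infty$, define
\[
D=\min\Big\{b\kappa,\sqrt{nb\kappa/\gamma}\Big\},\qquad
U=n+\sqrt{n\kappa}+\min\Big\{(n^2\kappa\ell)^{1/3},\,n\sqrt\kappa\Big\}.
\]

\begin{theorem}\label{th:main}
For all $n\ge1$, $\kappa\ge8$, $\gamma\in[0,\infty]$ and $\delta\in[0,1/25]$,
\[
c\,(U+D)\le T(\gamma,\delta)\le C\,(U+D)\log^2\kappa.
\]
If $\gamma\le1$, then $U\le C(n+D)$. If $\gamma\le1$ and $\delta\le1/\kappa$, then
\[
c\,(n+D)\le T(\gamma,\delta)\le C\,(n\log\kappa+D).
\]
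The lower bounds hold even when $r=0$ and every $f_i$ is $\mu$-strongly convex.
\end{theorem}

Here $U$ is the cost of reaching the target, and $D$ is the price of controlling the trajectory. The extreme cases are the four familiar rates:
\begin{center}
\begin{tabular}{lll}
\hline
& $\gamma=0$ & $\gamma\ge1$\\
\hline
$\delta=0$ & $n\kappa$ (rate of gradient descent) & $n\sqrt\kappa$ (rate of Nesterov's method)\\
$\delta=1/25$ & $n+\kappa$ (rate of SVRG) & $n+\sqrt{n\kappa}$ (rate of Katyusha)\\
\hline
\end{tabular}
\end{center}
Overshoot below $n/(b\kappa)$ does not reduce $D$. Beyond that level, $D$ falls as $\gamma^{-1/2}$. Equivalently, any method with a budget $T<cb\kappa$ must accept an overshoot $\gamma\ge c\,nb\kappa/T^2$.

\subsection{Convergence Properties for SC and Non-SC Problems}

\begin{theorem}[Decrease at every step]\label{th:descent}
Let $S=\lceil\log_2(\kappa G/\epsilon)\rceil$. With probability at least $1-3Se^{-q}$, every step in the first $S$ epochs of SARAH-SD satisfies~\eqref{eq:SD}, and the gap falls to $\epsilon$ within these epochs after $O(nS+q\kappa G/\epsilon)$ queries. If $F$ is $\mu$-strongly convex, the count is $O(nS+q\kappa\log(G/\epsilon))$.
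\end{theorem}

\begin{theorem}[Acceleration with small overshoot]\label{th:momentum}
Let $n/(q\kappa)\le\gamma\le1$. With a budget of
\[
C\big(n\log\kappa+\sqrt{nq\kappa/\gamma}\big)
\]
queries, Algorithm~\ref{alg:mom} satisfies~\eqref{eq:goal} with $\epsilon=G/2$, except with probability at most $C(\log\kappa+1/\gamma)e^{-q}$.
\end{theorem}

\subsection{Lower Bound}

\begin{theorem}\label{th:wall}
We always have $T(\gamma,\delta)>n/2$. Let $D_\epsilon=\min\{b\kappa,\sqrt{nb\kappa\epsilon/(\gamma G)}\}$. If $D_\epsilon\ge Cn$ and $\delta\le(4+\log(G/\epsilon))^{-2}$, then
\[
T_\epsilon(\gamma,\delta)\ge c\,D_\epsilon\log(G/\epsilon).
\]
Both bounds hold for $d=1$, $r=0$ and $\mu$-strongly convex components.
\end{theorem}

The hard instance is a parabola with a one-sided quadratic wall in about $b$ components. After crossing the wall, a method may make $n/4$ queries without noticing it. This limits the speed at which it can safely move. For exact descent at high accuracy, no logarithmic gap remains.

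\begin{corollary}[SC]\label{co:sc}
Suppose $\epsilon\le G/\kappa$, $\delta\le(4+\log(G/\epsilon))^{-2}$ and $b\kappa\ge Cn$. On $\mu$-strongly convex problems,
\[
T_\epsilon(0,\delta)=\Theta\big(\kappa\,\min\{n,\log(1/\delta)\}\,\log(G/\epsilon)\big).
\]
\end{corollary}

\section{Extensions to Large Overshoot}\label{sec:ext}
When $\gamma$ is large, a method can afford unsuccessful epochs, provided that it detects and discards them. We keep the runs of Algorithm~\ref{alg:mom}, and replace each tilted epoch by a proximal step whose accuracy is verified.

\begin{theorem}\label{th:verified}
There is an absolute constant $C_1\ge1$ such that, for $\max\{5,n/\kappa\}\le q\le n$, some method makes $O\big((n\log\kappa+\sqrt{nq\kappa})\log\kappa\big)$ queries and has the following properties.
\begin{itemize}
\item[(a)] Its output has gap at most $G/2$, except with probability $\exp(-q^{3/2}\sqrt{\kappa/n})$.
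\item[(b)] Its overshoot is surely at most $C_1(1+n/q)$. For each $\lambda>0$, it is at most $C_1(1+\lambda/q)$ except with probability $C\kappa e^{-\lambda}$.
\end{itemize}
\end{theorem}

The cost in part (a) is necessary, up to the logarithms, even if the trajectory is unrestricted.

\begin{theorem}\label{th:chain}
$T(\infty,\delta)\ge cU$, already for $r=0$ and $\mu$-strongly convex components.
\end{theorem}

\section{Conclusions \& Future Work}
We have characterized how overshoot and failure probability determine the cost of convex finite-sum minimization. The guarantee sought in~\cite{shang} can be obtained at every step, with high probability, at nearly the cost of SVRG. Any faster method must pay in overshoot, by an amount that we have identified.

In general our bounds leave a factor of at most $\log^2\kappa$, and we do not know how much of it is necessary. Our step sizes are conservative, and we make no claim about practical performance. The lower bounds use non-quadratic components and count every evaluated point. They do not address methods that exploit a closed form for the objective, as SVRG-SD does for ridge regression and Lasso.

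\newpage
\begin{center}\Large\bf Supplementary Materials\end{center}

\section*{Appendix A: Proofs of Property~\ref{pr:path} and Theorem~\ref{th:descent}}

\begin{proof}[Proof of Property~\ref{pr:path}]
Optimality in the proximal step gives $h_{k+1}-v_{k+1}=d_k-v_k\in\partial\psi(u_{k+1})$. Also $h_0-v_0\in\partial\psi(u_0)$. Hence $h_k-v_k\in\partial\psi(u_k)$, and so $h_k-e_k\in\partial\Psi(u_k)$, for all $k$.

Strong monotonicity of $\partial\psi$ gives $\ip{h_k-d_k}{\eta d_k}\ge\nu\eta^2\|d_k\|^2$, which implies the first inequality of~\eqref{eq:path}. The second is Assumption~\ref{as:smooth}. The gradient of a convex $L$-smooth function is cocoercive~\cite[Theorem~2.1.5]{nesterov}, that is, $\ip{a_k}{-\eta d_k}\ge\|a_k\|^2/L$. Therefore
\[
\|d_k+a_k\|^2\le\|d_k\|^2-\Big(\frac2{\eta L}-1\Big)\|a_k\|^2,
\]
which implies the third. Finally, \eqref{eq:step} follows by adding
\[
\psi(u_{k+1})\le\psi(u_k)-\eta\ip{d_k-v_k}{d_k},\qquad
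f(u_{k+1})\le f(u_k)-\eta\ip{v_k-e_k}{d_k}+\tfrac L2\eta^2\|d_k\|^2.\qedhere
\]
\end{proof}

We use the Bernstein form of Pinelis' inequality~\cite[Theorem~3.4]{pinelis}. Let $M$ be a martingale in a separable Hilbert space with $M_0=0$. Suppose that its increments have norm at most $a$, and that their conditional second moments sum to at most $w$. Then
\begin{equation}\label{eq:pinelis}
\mathbb P\Big(\sup_k\|M_k\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2w+2at/3}\Big).
\end{equation}
We need a version stated in terms of the realized squares.

\begin{lemma}\label{le:conc}
Let $Y_0,Y_1,\ldots$ be random vectors in a separable Hilbert space with $\|Y_j\|\le\alpha$. Let $\E_j$ denote expectation given the history before $Y_j$. Put $M_k=\sum_{j<k}(Y_j-\E_jY_j)$ and $V_k=\sum_{j<k}\|Y_j\|^2$. For fixed $V,\lambda>0$, with probability at least $1-3e^{-\lambda}$,
\[
\|M_k\|\le2\sqrt{\lambda V}+4\lambda\alpha\qquad\text{for every $k$ with }V_k\le V.
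\]
\end{lemma}

\begin{proof}
Let $W_k=\sum_{j<k}\E_j\|Y_j\|^2$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp((W_k/2-V_k)/\alpha^2)$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, with probability at least $1-e^{-\lambda}$ we have $W_k\le2V_k+2\lambda\alpha^2$ for all $k$.

Put $w=2V+2\lambda\alpha^2$, and consider the martingale with increments $(Y_j-\E_jY_j)\mathbf 1\{W_{j+1}\le w\}$. On the preceding event it agrees with $M_k$ whenever $V_k\le V$. By~\eqref{eq:pinelis} with $a=2\alpha$, except with probability $2e^{-\lambda}$ its norm never exceeds $\sqrt{2w\lambda}+4\lambda\alpha/3\le2\sqrt{\lambda V}+4\lambda\alpha$.
\end{proof}

Call an execution of Algorithm~\ref{alg:epoch} \emph{good} if all its errors satisfy $\|e_k\|\le\|g\|/16$.

\begin{lemma}\label{le:epoch}
Let $\eta\le c_0/(qL)$ and $\lambda>0$. Conditionally on the past, with probability at least $1-3e^{-\lambda}$, all errors in an epoch satisfy
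\begin{equation}\label{eq:err}
\|e_k\|\le\max\{1,\lambda/q\}\,\|g\|/16.
\end{equation}
In particular, an epoch is good with conditional probability at least $1-3e^{-q}$. In a good epoch every step satisfies~\eqref{eq:SD} with $\Psi$ in place of $F$. If $\Psi$ is bounded below, a good epoch ends, and the returned subgradient has norm at most $\|g\|/2$.
\end{lemma}

\begin{proof}
The case $g=0$ is trivial. Otherwise take $Y_k=a_k$, with $Y_k=0$ after the epoch ends. The point $u_{k+1}$ is determined before $i_k$ is drawn, so $M_k=e_k$. By~\eqref{eq:path} we may use $\alpha=\eta L\|g\|$ and $V=\eta L\|g\|^2$, and $V_k\le V$ always holds. Lemma~\ref{le:conc} gives $\|e_k\|\le(2\sqrt{c_0\lambda/q}+4c_0\lambda/q)\|g\|$, which implies~\eqref{eq:err}.

Each stochastic step taken in a good epoch has $\|d_k\|>\|g\|/4$. Thus $\|e_k\|$ and $\|e_{k+1}\|$ are at most $\|d_k\|/4$. Now~\eqref{eq:step} gives a decrease of at least $\eta\|d_k\|^2/2$, and $\|h_{k+1}-e_{k+1}\|\le2\|d_k\|$. This is~\eqref{eq:SD}. The same holds for the exact step, whose errors vanish. Each stochastic step lowers $\Psi$ by at least $\eta\|g\|^2/32$, so the epoch ends.

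The proximal map is nonexpansive, so the exact step has length at most $\eta(\|d_k\|+\|e_k\|)\le5\eta\|g\|/16$. By~\eqref{eq:path}, the returned subgradient has norm at most $5\|g\|/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:descent}]
With probability at least $1-3Se^{-q}$ the first $S$ epochs are good. All their points then lie within $2\sqrt{G/\mu}$ of $x^*$. By~\eqref{eq:init} and convexity, the gap after these epochs is at most $2^{-S}\sqrt{2LG}\cdot2\sqrt{G/\mu}=2^{-S}\sqrt{8\kappa}\,G\le\epsilon$. The full gradients cost $O(nS)$ queries, and each stochastic step costs two.

Let $\Delta$ and $\Delta^+$ be the gaps before and after a step of length $\eta\|d\|$. By~\eqref{eq:SD}, $\Delta^+\le4\|d\|\sqrt{G/\mu}$, and so
\[
\Delta-\Delta^+\ge\frac{\eta\mu}{32G}(\Delta^+)^2.
\]
At most $32G/(\eta\mu H)$ steps therefore begin and end with a gap in $(H,2H]$. Summing over $H=2^j\epsilon$, and adding one crossing step per interval, gives $O(q\kappa G/\epsilon)$ steps.

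If $F$ is $\mu$-strongly convex, then $2\mu\Delta^+\le4\|d\|^2$. Hence $(1+\eta\mu/4)\Delta^+\le\Delta$, and $O(q\kappa\log(G/\epsilon))$ steps suffice.
\end{proof}

\section*{Appendix B: Proof of Theorem~\ref{th:momentum}}
We first analyze a run under two deterministic conditions. Let $g_s\in\partial F(x_s)$, define $p_s$ and $K_s$ as in Algorithm~\ref{alg:mom}, and let $S\le\infty$ be the first index with $K_S>\Gamma^2$. For $s<S$ we have $\|p_s\|\le\Gamma/4$ and $\sum_{j=1}^s\|g_j\|^2\le\Gamma^2$.

\begin{lemma}\label{le:run}
Let $\tau\Gamma^2\le G/128$ and $F(x_0)-F^*\le3G/2$. Suppose that, for all $s<S$,
\begin{equation}\label{eq:R1}
F(x_{s+1})\le F(x_s)+\tau\Big(\ip{g_{s+1}}{p_s}-\tfrac14\|g_{s+1}\|^2+\varepsilon_s\Big),\qquad
\Big|\sum_{j\le s}\varepsilon_j\Big|\le\frac{\Gamma^2}{16}.
\end{equation}
Suppose also that $\|x_{s+1}-x_s\|\le2\tau\Gamma$ whenever $s+1<S$. Then:
\begin{itemize}
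\item[(i)] $F(x_t)\le F(x_s)+\tau\Gamma^2/4$ for $s\le t\le S$.
\item[(ii)] If $S<\infty$, then $F(x_S)\le F(x_0)-\tau\Gamma^2/16$.
\item[(iii)] If $t<S$ and the gaps at $x_1,\ldots,x_t$ exceed $G/4$, then $t\le9\Gamma/\sqrt{\mu G}$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $K_{s+1}-K_s=-8\ip{g_{s+1}}{p_s}+2\|g_{s+1}\|^2$. So the energy $E_s=F(x_s)+\tau K_s/8$ satisfies $E_{s+1}\le E_s+\tau\varepsilon_s$. For $s<t$ this gives
\[
F(x_t)\le E_t\le E_s+\tau\Gamma^2/8\le F(x_s)+\tau\Gamma^2/4,
\]
which is (i). Since $K_0=0$, it also gives $F(x_S)+\tau\Gamma^2/8\le E_S\le F(x_0)+\tau\Gamma^2/16$, which is (ii).

By (i) and Assumption~\ref{as:radius}, $\|x_t-x^*\|\le2\sqrt{G/\mu}$. Convexity, the identity $g_s=4(p_{s-1}-p_s)$ and summation by parts yield
\[
\frac{tG}4\le\sum_{s=1}^t\ip{g_s}{x_s-x^*}
=-4\ip{p_t}{x_t-x^*}+4\sum_{s=1}^t\ip{p_{s-1}}{x_s-x_{s-1}}
\le2\Gamma\sqrt{G/\mu}+2t\tau\Gamma^2.
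\]
As $2\tau\Gamma^2\le G/64$, this proves (iii).
\end{proof}

A superscript $s$ marks the variables of the $s$-th tilted epoch, and $\bar e^s=\frac1n\sum_{k=1}^ne^s_k$. Note that $g_{s+1}=h^s_n-e^s_n+p_s\in\partial F(x_{s+1})$ by Property~\ref{pr:path}.

\begin{lemma}\label{le:tilt}
On every sample path, a tilted epoch satisfies the first inequality of~\eqref{eq:R1} with
\[
\varepsilon_s=\ip{p_s}{e^s_n-\bar e^s}+\frac12\|e^s_n\|^2+\frac1{2n}\sum_{k=1}^n\big(\|e^s_k\|^2+\|a^s_{k-1}\|^2\big).
\]
\end{lemma}

\begin{proof}
We drop the superscript and write $p=p_s$ and $w_k=h_k+p$. For $1\le k\le n$ we have $w_k-e_k\in\partial F(u_k)$ and $u_k-u_{k-1}=\eta(p+a_{k-1}-w_k)$. By convexity,
\begin{align*}
\frac{F(u_k)-F(u_{k-1})}\eta&\le\ip{w_k-e_k}{p+a_{k-1}-w_k}\\
&\le\ip{w_k}p-\tfrac12\|w_k\|^2-\ip{e_k}p+\tfrac12\|e_k\|^2+\tfrac12\|a_{k-1}\|^2,
\end{align*}
where we used $\ip{w_k}{a_{k-1}+e_k}\le\frac12\|w_k\|^2+\frac12\|a_{k-1}+e_k\|^2$. Since $\|h_k\|\ge\|h_n\|$ and $w_n=g_{s+1}+e_n$,
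\[
\ip{w_k}p-\tfrac12\|w_k\|^2\le\ip{w_n}p-\tfrac12\|w_n\|^2
\le\ip{g_{s+1}+e_n}p-\tfrac14\|g_{s+1}\|^2+\tfrac12\|e_n\|^2.
\]
Summing over $k$ completes the proof.
\end{proof}

The next lemma is the main step. It shows that all the epochs of a run together produce no more noise, up to a constant, than the bound for a single epoch.

\begin{lemma}\label{le:goodrun}
Conditionally on the past, a run of Algorithm~\ref{alg:mom} is \emph{good} with probability at least $1-3e^{-q}$, in the following sense. It satisfies~\eqref{eq:R1}, each tilted epoch has path length at most $2\tau\Gamma$, and $\|g_s\|\le3\Gamma$ for all $s$. Moreover, $F$ increases by at most $13\tau\Gamma^2$ between any two of its points.
\end{lemma}

\begin{proof}
Every tilted epoch starts with $\|g_s\|\le\Gamma$ and $\|p_s\|\le\Gamma/4$. By~\eqref{eq:path}, all $h^s_k$ and $d^s_k$ have norm at most $2\Gamma$, and $\|a^s_k\|\le2\eta L\Gamma$. This gives the bound on the path length.

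\emph{One martingale for the run.} Consider the Hilbert space made of two scalar coordinates and, for each $s\ge0$, a block of $n+1$ vectors in $\R^d$ numbered $0,\ldots,n$. To the sample $a=a^s_k$, where $0\le k<n$, associate the vector $Y$ with the following entries:
\begin{itemize}
\item the two scalars are $\ip{p_s}a/\Gamma$ and $(k/n)\ip{p_s}a/\Gamma$;
\item in block $s$, entry $0$ is $a$, and entries $k+1,\ldots,n$ are $a/\sqrt n$;
\item all other entries vanish.
\end{itemize}
The linear map $a\mapsto Y$ is known before the sample is drawn, and $\|Y\|\le2\|a\|$. Let $M$ be the martingale of Lemma~\ref{le:conc}. At every time, the current error $e^s_k$ is one of its entries. At the end of epoch $t$,
\begin{equation}\label{eq:M}
\|M\|^2=\frac{\big(\sum_{s\le t}\ip{p_s}{e^s_n}\big)^2+\big(\sum_{s\le t}\ip{p_s}{e^s_n-\bar e^s}\big)^2}{\Gamma^2}
+\sum_{s\le t}\Big(\|e^s_n\|^2+\frac1n\sum_{k=1}^n\|e^s_k\|^2\Big).
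\end{equation}
Apply Lemma~\ref{le:conc} with $\lambda=q$, $\alpha=4\eta L\Gamma$ and $V=32\eta L\Gamma^2$. Since $2\sqrt{32c_0}+16c_0<1/64$, with probability at least $1-3e^{-q}$,
\begin{equation}\label{eq:boot}
\|M\|\le\Gamma/64\quad\text{as long as}\quad\textstyle\sum\|a\|^2\le8\eta L\Gamma^2,
\end{equation}
where the sum is over all samples of the run so far. We work on this event.

\emph{The condition in~\eqref{eq:boot} never fails.} Suppose that it holds through epoch $t-1$, which is vacuous for $t=0$, and that epoch $t$ is executed. By~\eqref{eq:path}, for $s<t$,
\[
\frac1{\eta L}\sum_k\|a^s_k\|^2\le\|g_s-p_s\|^2-\|g_{s+1}+e^s_n-p_s\|^2
\le\|g_s\|^2+2\ip{p_s}{g_{s+1}-g_s}+2\ip{p_s}{e^s_n}.
\]
We sum over $s<t$. Since $K_t\le\Gamma^2$, the first terms contribute at most $2\Gamma^2$. The middle terms telescope:
\[
\sum_{s<t}\ip{p_s}{g_{s+1}-g_s}=\ip{p_t}{g_t}+\frac14\sum_{s=1}^t\|g_s\|^2\le\frac{\Gamma^2}2.
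\]
The last terms contribute at most $\Gamma^2/32$, by~\eqref{eq:M} and~\eqref{eq:boot}. Thus the epochs before $t$ contribute at most $4\eta L\Gamma^2$ to $\sum\|a\|^2$. Epoch $t$ adds at most $\eta L\|h^t_0\|^2\le4\eta L\Gamma^2$. This completes the induction.

\emph{Consequences.} Now $\|M\|\le\Gamma/64$ throughout the run. Lemma~\ref{le:tilt} and~\eqref{eq:M} give
\[
\Big|\sum_{s\le t}\varepsilon_s\Big|\le\Big(\frac1{64}+\frac1{2\cdot64^2}+4c_0\Big)\Gamma^2\le\frac{\Gamma^2}{16}.
\]
Every subgradient $h^s_k-e^s_k+p_s\in\partial F(u^s_k)$ has norm at most $3\Gamma$. So $F$ varies by at most $6\tau\Gamma^2$ within an epoch. The proof of Lemma~\ref{le:run}(i) uses only~\eqref{eq:R1}, so the increase between any two points is at most $(6+\frac14+6)\tau\Gamma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:momentum}]
Call a run, or an execution of Algorithm~\ref{alg:epoch}, a \emph{phase}. We first ignore the query budget and suppose that all phases so far are good. Then $F$ is nonincreasing along their endpoints.

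By Lemma~\ref{le:run}(ii) and~\eqref{eq:Gamma}, at most $2048/\gamma$ runs are completed. After each of them, two epochs restore $\|g\|\le\Gamma$. Since $2LG/\Gamma^2=256c_0n/(q\gamma)\le\kappa$, there are $O(\log\kappa)$ epochs before the first run. Hence only $O(\log\kappa+1/\gamma)$ phases can begin before one of them is bad. By Lemmas~\ref{le:epoch} and~\ref{le:goodrun}, all phases are good with the claimed probability.

On this event, $F$ increases between any two points of the trajectory by at most $26\tau\Gamma^2\le\gamma G/4$, because only the two phases containing them can contribute. Once a point with gap at most $G/4$ is visited, all later gaps are therefore at most $G/2$. It remains to count the queries until that time.

Each stochastic step of Algorithm~\ref{alg:epoch} has $\|d_k\|>\Gamma/4$ and lowers $F$ by at least $\eta\Gamma^2/32$. There are at most $32G/(\eta\Gamma^2)=O(n/\gamma)$ such steps. By Lemma~\ref{le:run}(iii), each run has at most $1+9\Gamma/\sqrt{\mu G}=1+O(\sqrt{\gamma q\kappa/n})$ tilted epochs until that time, and each costs $O(n)$ queries. The total is
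\[
O\big(n\log\kappa+n/\gamma+\sqrt{nq\kappa/\gamma}\big).
\]
The assumption $\gamma\ge n/(q\kappa)$ gives $n/\gamma\le\sqrt{nq\kappa/\gamma}$.
\end{proof}

\section*{Appendix C: Proof of Theorem~\ref{th:wall}}
Put $B=\lceil n/4\rceil$, and let $1\le j\le\max\{1,n/2\}$. A uniformly random $j$-subset $I$ of $\{1,\ldots,n\}$ avoids any given $B-1$ indices with probability at least
\begin{equation}\label{eq:miss}
\prod_{i=0}^{j-1}\Big(1-\frac{B-1}{n-i}\Big)\ge2^{-j}.
\end{equation}
For $j=1$ this probability is at least $3/4$.

\begin{proof}[Proof of Theorem~\ref{th:wall}]
Let $R=\sqrt{2G/\mu}$. For the first claim take $z_0=0$ and $f_i(x)=\mu x^2/2$, and add $\pm n\mu Rx$ to one random component, with a random sign. The initial gap is $G$, and an output with gap at most $G/2$ must have the correct sign. With at most $n/2$ queries, the special component is missed with probability at least $1/2$. So the method fails with probability at least $1/4$.

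\emph{The instances.} For the second claim put
\[
z_0=R,\quad R_\epsilon=\sqrt{2\epsilon/\mu},\quad Z=\log\frac R{R_\epsilon}=\frac12\log\frac G\epsilon,\quad
j=\max\{1,\lfloor b/2\rfloor\},\quad\Lambda=\frac{jL}{2n}.
\]
The \emph{base instance} has $f_i(x)=\mu x^2/2$ for all $i$. For $w\in[R_\epsilon,R]$ and a $j$-subset $I$, the \emph{wall instance} adds $\frac L4(w-x)_+^2$ to each $f_i$ with $i\in I$. Its objective is
\[
F_w(x)=\frac\mu2x^2+\frac\Lambda2(w-x)_+^2.
\]
All components are $\mu$-strongly convex and $L$-smooth, and all initial gaps are at most $G$. Since $j\ge b/4$,
\[
\theta:=\max\Big\{\frac{16\mu}\Lambda,\ \frac4{R_\epsilon}\sqrt{\frac{\gamma G}\Lambda}\Big\}\le\frac{128n}{D_\epsilon}\le\frac12.
\]

Take a method that meets Definition~\ref{def:T} with budget $T$. Divide its trajectory after $z_0$ into consecutive blocks of $B$ points. There are at most $4T/n+1$ blocks. We show that
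\begin{equation}\label{eq:blocks}
4T/n+1>Z/(4\theta).
\end{equation}
Since $Z>1/3$ and $D_\epsilon\ge Cn$, this gives $T\ge cZD_\epsilon$, as required. Suppose that~\eqref{eq:blocks} is false.

\emph{Fast blocks.} Fix a random seed for which the method succeeds on the base instance. Such seeds have probability at least $1-\delta$, and their output is at most $R_\epsilon$. For a block of the base trajectory, let $y$ and $y'$ be the smallest points visited before it and by its end. Consider only blocks with $y>R_\epsilon$, and give each the weight
\[
\omega=\log\big(y/\max\{y',R_\epsilon\}\big).
\]
The weights sum to $Z$. Call a block \emph{fast} if $y-y'>\theta y$. Any other block has $\omega\le-\log(1-\theta)\le2\theta$. Hence the fast blocks have total weight at least $Z/2$.

To a fast block attach the interval $J=[y(1+e^{-\omega})/2,\,y)$. These intervals are disjoint subsets of $[R_\epsilon,R]$. If $w\in J$, then $w-y'\ge(y-y')/2$, and so
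\begin{equation}\label{eq:over}
F_w(y')-F_w(y)\ge\frac\Lambda8(y-y')^2-\mu y(y-y')>\gamma G.
\end{equation}
The last inequality holds because, by the choice of $\theta$, the quantity $\Lambda(y-y')^2/16$ exceeds both $\mu y(y-y')$ and $\gamma G$.

\emph{A random wall.} Draw $w$ with density $1/(Zw)$ on $[R_\epsilon,R]$, and draw $I$ uniformly and independently. The interval $J$ has probability at least $(1-e^{-\omega})/(2Z)$. The function $1-e^{-x}$ is subadditive and at least $x/(1+x)$ for $x\ge0$. So $w$ lies in one of the intervals with probability at least
\[
\frac{1-e^{-Z/2}}{2Z}\ge\frac1{4+2Z}.
\]
Fix such a $w$ and its block. All points before the block exceed $w$, so the two instances have given the same answers. The choice of the point $y'$ depends on at most $B-1$ further answers. By~\eqref{eq:miss}, with probability at least $2^{-j}$ the set $I$ avoids the indices of those queries in the base trajectory. The method then visits $y$ and later $y'$ on the wall instance as well, and~\eqref{eq:over} violates~\eqref{eq:goal}.

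Some wall instance therefore has failure probability at least $(1-\delta)2^{-j}/(4+2Z)>0$. This is a contradiction if $\delta=0$. Otherwise, $j\le\ell/2$ and $4+2Z\le\delta^{-1/2}$. The failure probability is then at least $(1-\delta)\delta^{0.85}$, which exceeds $\delta$ for $\delta\le1/25$. This proves~\eqref{eq:blocks}.
\end{proof}

\section*{Appendix D: Proof of Theorem~\ref{th:verified}}
\begin{proof}
Set $\tau=c_0n/(qL)$ and $\tau\Gamma^2=G/128$.

\emph{A verified proximal step.} A \emph{call} takes $x$, $g\in\partial F(x)$, a tilt $p$ with $\|p\|\le\Gamma/4$, a size $\sigma\le\tau$ and a tolerance $\zeta\le\Gamma$. It uses
\[
\psi(u)=r(u)-\ip pu+\frac{\|u-x\|^2}{2\sigma},\qquad\eta=\frac\sigma n\le\frac{c_0}{qL},
\]
and starts from $(u,h)=(x,g-p)$. While $\|h\|>\zeta$, it makes an \emph{attempt} $\mathrm{Epoch}(u,h;\psi,\eta)$. The result replaces $(u,h)$ if its subgradient has norm at most $\|h\|/2$, and is discarded otherwise. The call returns $x^+=u$ and $g^+=h+p-(u-x)/\sigma\in\partial F(x^+)$.

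Property~\ref{pr:path} with $\nu=1/\sigma$ gives $\|d_k\|\le(1+1/n)^{-(k+1)}\|h\|$. So every attempt ends within $2n$ steps and costs $O(n)$ queries. By Lemma~\ref{le:epoch}, it is discarded with conditional probability at most $3e^{-q}$. Since $x^+-x=\sigma(p+h-g^+)$, convexity and Young's inequality give
\begin{equation}\label{eq:call}
F(x^+)\le F(x)+\sigma\Big(\ip{g^+}p-\tfrac14\|g^+\|^2+\tfrac13\zeta^2\Big).
\end{equation}

\emph{The method.} Initialize as in~\eqref{eq:init}. Let $m\ge0$ be the least integer with $2^{-m}\tau\le1/L$. Since $\tau L\le\kappa$, we have $2^m\le2\kappa$. Make successive calls with $p=0$, $\zeta=\Gamma$ and $\sigma=2^{-m}\tau,2^{1-m}\tau,\ldots,\tau$. By~\eqref{eq:call}, the gap stays below $3G/2$.

Then perform consecutive runs as in Algorithm~\ref{alg:mom}, omitting line~3. Obtain $(x_{s+1},g_{s+1})$ by a call from $(x_s,g_s)$ with $p=p_s$, $\sigma=\tau$ and $\zeta=\Gamma/(4(s+1))$. Inequality~\eqref{eq:call} implies~\eqref{eq:R1}, because $\sum_{s\ge0}1/(48(s+1)^2)<1/16$. If $s+1<S$, then $\|x_{s+1}-x_s\|\le\tau(\Gamma/4+\Gamma/4+\Gamma)$. Thus Lemma~\ref{le:run} applies on every sample path. In particular, only $O(1)$ runs are completed, and every call starts with a gap of at most $2G$.

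Using $\ip{g^+}p\le\frac18\|g^+\|^2+2\|p\|^2$ in~\eqref{eq:call} gives $\sigma\|g^+\|^2\le17G$. The size at most doubles between calls, and the first call has $\sigma\|g\|^2\le2G$. Hence every call starts with
\begin{equation}\label{eq:inv}
\sigma\|g\|^2\le34G.
\end{equation}

\emph{Proof of (a).} By Lemma~\ref{le:run}(iii), a run reaches a gap of at most $G/4$ within $O(\log\kappa+\sqrt{q\kappa/n})$ calls in total. All later calls return points with gap at most $G/2$. Until then, \eqref{eq:inv} and $q\le n$ show that $\|g-p\|/\zeta$ is bounded by a fixed polynomial in $\kappa$. So each call accepts $O(\log\kappa)$ attempts. We may therefore fix an integer
\[
A=O\big((\log\kappa+\sqrt{q\kappa/n})\log\kappa\big),\qquad2\sqrt{q\kappa/n}\le A\le C\kappa,
\]
such that the gap $G/4$ is reached after fewer than $A$ calls and fewer than $A$ accepted attempts. The method stops after $A$ calls or $2A$ attempts, whichever comes first, and outputs the starting point of the current or next call. It makes $O(nA)$ queries. It misses the target only if at least $A$ of its first $2A$ attempts are discarded. As $q\ge5$, this has probability at most
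\[
4^A(3e^{-q})^A\le e^{-qA/2}\le\exp\big(-q^{3/2}\sqrt{\kappa/n}\big).
\]

\emph{Proof of (b).} The stochastic steps of an attempt have total length at most $\eta\sum_{k\ge1}(1+1/n)^{-k}\|h\|=\sigma\|h\|$. A step of length $t$ changes the error by at most $2Lt$. Hence, surely,
\[
\|e_k\|\le2L\sigma\|h\|\le(n/q)\|h\|.
\]
The closing exact step has length at most $\eta(\|h\|/4+\|e_k\|)\le\sigma\|h\|$. Put $H=\|g-p\|$. Since accepted attempts halve $\|h\|$, all points visited during the call lie within $4\sigma H$ of $x$.

Suppose that $\|e_k\|\le\rho\|h\|$ in every attempt. At each visited point $u$, the function $\Psi$ has a subgradient of norm at most $(1+\rho)H$. So $F$ has one of norm at most $(5+\rho)H+\|p\|$. By convexity and~\eqref{eq:inv},
\[
F(u)-F^*\le2G+4\sigma H\big((5+\rho)H+\|p\|\big)\le C(1+\rho)G.
\]
This bounds the overshoot by $C(1+\rho)$. We may always take $\rho=n/q$. By~\eqref{eq:err}, we may take $\rho=1+\lambda/q$ except with probability $6Ae^{-\lambda}\le C\kappa e^{-\lambda}$.
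\end{proof}

\section*{Appendix E: Proof of Theorem~\ref{th:chain}}
\begin{proof}
Set
\[
j=\max\Big\{1,\Big\lfloor\min\big\{n/2,(n\ell^2/\kappa)^{1/3}\big\}\Big\rfloor\Big\},\quad
\Lambda=\frac{jL}{8n},\quad N=\Big\lfloor\frac{\sqrt{\Lambda/\mu}}{12}\Big\rfloor,\quad K=12N.
\]
Then $U\le C(n+\sqrt{jn\kappa})\le Cn(1+N)$. Since $T>n/2$ by Theorem~\ref{th:wall}, it suffices to prove $T\ge NB/2$ when $N\ge1$, where $B=\lceil n/4\rceil$. Suppose $T<NB/2$.

\emph{The instance.} Let $\phi(y)$ equal $0$ for $y\le0$, $y^2/2$ on $[0,1]$, and $y-\frac12$ for $y\ge1$. Draw a uniformly random orthonormal system $\xi_1,\ldots,\xi_{K+1}$ in $\R^d$, and independent uniform $j$-subsets $I_1,\ldots,I_K$. With $y_t=\ip{\xi_t}x$, define
\[
H_i(x)=-\Lambda y_1+\frac L8\sum_{t:\,i\in I_t}\phi\big(y_t-y_{t+1}-\tfrac12\big),\qquad
f_i(x)=\mu\|x\|^2+\chi(x/\varrho)H_i(x).
\]
We call the $t$-th summand \emph{link $t$}. The cutoff $\chi$ is a fixed smooth function of $\|x\|^2$ with values in $[0,1]$. It equals $1$ for $\|x\|\le1$ and $0$ for $\|x\|\ge2$.

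Each $H_i$ is convex, $L/2$-smooth and $(\Lambda+LK)$-Lipschitz, with $H_i(0)=0$. Almost everywhere, the Hessian of $\chi(x/\varrho)H_i(x)$ therefore differs from $\chi(x/\varrho)\nabla^2H_i(x)$ by $O((\Lambda+LK)/\varrho)$ in operator norm. Fix $\varrho\ge K^2$, independently of $d$, so that this is at most $\mu$. Then $f_i$ is $\mu$-strongly convex and $(3\mu+L/2)$-smooth, hence $L$-smooth.

The average of the $H_i$ is $H=\Lambda\big(-y_1+\sum_{t\le K}\phi(y_t-y_{t+1}-\frac12)\big)$. Take $z_0=0$. The initial gap $-F^*$ does not depend on the random choices or on $d$. Replacing $f_i(x)$ by $\beta^{-2}f_i(\beta x)$ preserves $L$ and $\mu$, so we may assume $G=-F^*$. At the point $\sum_t\frac12(K+1-t)\xi_t$ all links vanish. Since $\mu K^2\le\Lambda$,
\[
G\ge\Lambda K/2-\mu K^3/4\ge3\Lambda N.
\]
On the other hand, $\phi(y)\ge\max\{0,y-\frac12\}$ gives $H\ge-\Lambda(N+y_{N+1})$. Therefore
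\begin{equation}\label{eq:fail}
F(x)\ge-\tfrac54\Lambda N>F^*+G/2\qquad\text{if }y_{N+1}\le\tfrac14\text{ or }\|x\|\ge2\varrho.
\end{equation}

\emph{A truncated oracle.} This oracle keeps a \emph{stage} $\pi$, initially $1$, and answers with all links $t>\pi$ deleted. After answering a query with index $i\in I_\pi$, it increases $\pi$ by one. Stage $K+1$ is permanent.

Fix $k$ and $\pi$. The event that the $k$-th point of the trajectory is submitted in stage $\pi$, and the point itself on this event, are determined by the seed, the sets $I_t$, and $\xi_1,\ldots,\xi_\pi$. Given these, each $\xi_t$ with $t>\pi$ is uniform on the unit sphere of a subspace of dimension at least $d-K$. If the point has norm at most $2\varrho$, Chebyshev's inequality bounds the probability of $|y_t|>\frac14$ by $64\varrho^2/(d-K)$. By a union bound over $k$, $\pi$ and $t$, the probability that this ever happens tends to $0$ as $d\to\infty$.

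Outside this exceptional event, the deleted links contribute neither a value nor a gradient. The truncated answers are then the true ones. If in addition the output is submitted in a stage $\pi\le N$, the method fails by~\eqref{eq:fail}.

\emph{Long stages.} Continue the method with dummy queries that cycle through the indices, so that the stages $1,\ldots,N$ all end. Answers before stage $\pi$ do not involve $I_\pi$. Until an index in $I_\pi$ is queried, the answers in stage $\pi$ use only links $t<\pi$. By~\eqref{eq:miss}, given the past, stage $\pi$ lasts at least $B$ queries with probability at least $2^{-j}$, and at least $3/4$ if $j=1$. Call such a stage \emph{long}. If at least $N/2$ of the first $N$ stages are long, the output is submitted in a stage $\pi\le N$.

If $j=1$, Markov's inequality shows that this happens with probability at least $1/2>\delta$. If $j\ge2$, then $jN\le j^{3/2}\sqrt{\kappa/n}\le\ell$, so all $N$ stages are long with probability at least $2^{-jN}>\delta$. For large $d$, some instance therefore has failure probability greater than $\delta$.
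\end{proof}

\section*{Appendix F: Proofs of Theorem~\ref{th:main} and Corollary~\ref{co:sc}}
We may always regard $f$ as a sum with one term, at a cost of $n$ queries per gradient. All errors $e_k$ and all martingales above then vanish. So Theorems~\ref{th:descent} and~\ref{th:momentum} with $n=q=1$ hold surely. We call this the \emph{exact mode}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Lower bound.} Theorem~\ref{th:chain} gives $T\ge cU$. For $\epsilon=G/2$, the condition on $\delta$ in Theorem~\ref{th:wall} follows from $\delta\le1/25$, and $D_\epsilon\ge D/\sqrt2$. That theorem gives $T\ge cD$, by its first claim if $D_\epsilon<Cn$ and by its second otherwise.

\emph{Upper bound for $\gamma\le1$.} Here $n+D\ge\max\{n,\sqrt{nb\kappa}\}$. If $b=n$, this is at least $n\sqrt\kappa$. If $b=\ell$, it is at least $(n\cdot n\ell\kappa)^{1/3}$. Hence $U\le3(n+D)$.

Let $q=C(\ell+\log\kappa)$, and suppose first that $q\le n$. If $\gamma<n/(q\kappa)$, use Theorem~\ref{th:descent}, stopping after $S$ epochs or when its query bound is reached. Otherwise use Theorem~\ref{th:momentum}, and note that $1/\gamma\le\kappa$. In both cases the failure probability is at most $C\kappa e^{-q}\le\delta$. If $q>n$, make the same choice in exact mode. With $q'=\min\{q,n\}$, the cost is always
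\[
O\Big(n\log\kappa+\min\big\{q'\kappa,\sqrt{nq'\kappa/\gamma}\big\}\Big).
\]
We have $q'\le Cb\log\kappa$, and $q'\le Cb$ if $\delta\le1/\kappa$. This proves both upper bounds.

\emph{Upper bound for $\gamma>1$.} If $\gamma\le2C_1$, the method for $\gamma=1$ suffices. Otherwise put $\lambda=C(\ell+\log\kappa)$ and
\[
q=\max\Big\{5,\ \frac n\kappa,\ \Big(\frac{4n\ell^2}\kappa\Big)^{1/3},\ \frac{2C_1\min\{n,\lambda\}}\gamma\Big\}.
\]
If $q>n$, then $n<5$ or $2\ell>n\sqrt\kappa$, and so $U\ge cn\sqrt\kappa$. The exact mode with overshoot $1$ costs $O(n\sqrt\kappa)$ and suffices.

If $q\le n$, Theorem~\ref{th:verified} gives~\eqref{eq:goal} except with probability $e^{-2\ell}+C\kappa e^{-\lambda}\le\delta$. Since $\gamma\ge1$, we have $\sqrt{nb\kappa/\gamma}\le n+D$. Therefore $\sqrt{nq\kappa}\le C(U+D)\sqrt{\log\kappa}$, and the cost is $O((U+D)\log^2\kappa)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:sc}]
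The lower bound is Theorem~\ref{th:wall} with $\gamma=0$. For the upper bound, the hypotheses give $S=O(\log(G/\epsilon))$ and $q:=\log(3S/\delta)=O(\ell)$. Apply Theorem~\ref{th:descent} with this $q$ if $q\le n$, and in exact mode otherwise. The cost is $O((n+b\kappa)\log(G/\epsilon))$, and $n=O(b\kappa)$.
\end{proof}

\end{document}
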